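\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\cali{\mathcal I}\def\calj{\mathcal J}
\def\calr{\mathcal R}\def\calt{\mathcal T}

\begin{document}

\title[When Over-and-Above Becomes a Ceiling]{When Over-and-Above Becomes a Ceiling:\\ Migration under Vertical Reservations in India}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
India's vertical reservations are meant to come on top of the positions that a protected category wins on merit. S\"onmez and Yenmez impose this requirement job by job. We ask how much of it survives in the total, when a meritorious candidate may migrate to a reserved position at a better job. We assume one merit list and that all jobs are acceptable. Without horizontal reservations, we find the exact number of open positions that a category is guaranteed over all preference profiles. We then consider large jobs, proportional quotas, underrepresented categories, and preferences drawn independently of merit and category. Again without horizontal reservations, the protected share of open positions vanishes if and only if a measure of the spread of merit within jobs vanishes. The spread does vanish when jobs fill out a space of finitely many attributes and applicants agree on one open cone of improvements, whatever else they disagree on. The quota is then asymptotically a ceiling, under 2SMH-DA and every other non-wasteful mechanism without justified envy. This last conclusion extends to overlapping horizontal reservations under a stronger underrepresentation condition.
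\end{abstract}

\maketitle

\section{Introduction}

In \textit{Indra Sawhney (1992)}, the Supreme Court of India held that members of a protected class who are selected in open competition ``will not be counted against the quota'' of their class. This \emph{over-and-above} rule separates \emph{vertical reservations} (VR) from \emph{horizontal reservations} (HR), which only guarantee a minimum. With identical positions, the rule is a matter of addition. A category receives its quota, plus one position for each member who ranks high enough to win an open one. Such a member is called a \emph{meritorious reserved candidate} (MRC).

When positions differ, an MRC may prefer a reserved position at a good job to an open position at a worse one. The Court allows her to \emph{migrate}, but it has counted her in two ways. \textit{Ramesh Ram (2010)} charges her to the quota, and \textit{Tripurari Sharan (2018)} does not. \citet{SY24} show that the procedures behind both rulings can violate merit. They express the mandates of \textit{Saurav Yadav (2020)} as five axioms, and prove that their 2SMH-DA mechanism is the only strategy-proof mechanism satisfying them.

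These axioms impose the over-and-above rule at each job separately, so an MRC who migrates uses up a reserved position. \emph{How much of the rule is then left in the recruitment as a whole?} The loss can be nearly complete.

\begin{example}\label{ex:seven}
Each of $k$ jobs has 70 open positions and 30 positions reserved for category $c$. On a long merit list, every tenth individual belongs to $c$ and the others to the general category. If all positions were identical, $c$ would receive $30k+7k$ of them. Suppose instead that everyone ranks the jobs in the same order. The best job gives seven open positions to $c$. Every later member of $c$ who is selected finds a reserved position at a job whose open positions are gone. Under 2SMH-DA the category receives $30k+7$ positions. \qed
\end{example}

One might expect this to be an artifact of identical preferences. We show that it extends to markets with a great deal of disagreement. Throughout, all jobs use one merit list and are acceptable to everyone.

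\subsection{The Guarantee over All Preference Profiles}
Theorem \ref{thm:guarantee} gives an exact min--max formula for the fewest open positions that a category can receive under the axioms. It assumes that there are no HR protections, and allows any quotas and any merit list. With one protected category, agreement on the ranking of jobs is the worst case.

\subsection{Migration and the Spread of Merit within Jobs}
We next take large jobs with proportional quotas, and draw preferences from an arbitrary distribution, independently of merit and category. Without HR protections, a category is \emph{underrepresented} if it has fewer applicants per reserved position than the general category has per open position. Let $\kappa>1$ be the factor by which it falls short. Now remove all reservations, and ask what share of recruits would still qualify for their job if their own rank were multiplied by $\kappa$. We call this share the \emph{spread}.

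Theorem \ref{thm:spread} bounds the open positions of protected categories above and below in terms of the spread. When there are no HR protections and all protected categories are underrepresented, almost all MRCs are charged to the quota if and only if the spread vanishes at each category's $\kappa$. The upper bound also holds with overlapping HR protections, for a suitably reduced $\kappa$.

\subsection{The Quota as a Ceiling}
Theorem \ref{thm:ceiling} gives conditions under which the spread vanishes in these markets. It is enough that jobs are small relative to the market and applicants use a bounded number of rankings. It is also enough that jobs fill out a space of finitely many attributes, such as pay, prestige and location, and that applicants agree on some open cone of improvements. The cone can be arbitrarily narrow, so almost every pair of jobs may be in dispute.

An underrepresented category then receives at most its quota, up to a vanishing share of all positions. This holds for every non-wasteful assignment without justified envy. The choice between the two rulings therefore concerns a positive fraction of all positions, and the count of \textit{Tripurari Sharan} can be had only by giving up one of these two axioms.

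\subsection{Organization of the Paper}
Section \ref{sec:model} presents the model, Section \ref{sec:guarantee} the guarantee, and Section \ref{sec:spread} the characterization. Section \ref{sec:ceiling} derives the ceiling and discusses related work. Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

We use the model of \citet{SY24} with a common merit list. The individuals in $\cali=\{1,\dots,|\cali|\}$ are numbered by rank, so $i$ \emph{outranks} $i'$ if $i<i'$. There is a set $\calj$ of $k$ jobs. Job $j$ has $q_j\ge1$ positions, and $Q=\sum_j q_j\le|\cali|$. Each individual ranks the jobs strictly and prefers any job to being unassigned.

\subsection{VR and HR Policies}
Each individual belongs either to the general category $g$ or to one protected category in a nonempty finite set $\calr$. Job $j$ has $r_j^c$ positions for which only members of $c\in\calr$ are eligible. Everyone is eligible for its other $r_j^o$ positions, which are \emph{open}.

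Each individual also has a set of traits, taken from a finite set $\calt$. For $v\in\calr\cup\{o\}$, there are $r_j^{v,t}$ positions among the $r_j^v$ that are HR-protected for trait $t$, where $\sum_t r_j^{v,t}\le r_j^v$. Let $n_j^v(A)$ be the largest number of these HR-protected positions that can be matched to distinct members of $A$ with the required traits. This is the rank function of a transversal matroid. Without HR protections it is zero.

\subsection{The Axioms}
An \emph{assignment} gives each individual at most one pair $(j,v)$, respecting eligibility and capacities. Let $A_j^v$ be the set of individuals who receive $(j,v)$. We use three of the five axioms.

\begin{definition}
An assignment is \emph{non-wasteful} if $|A_j^v|=r_j^v$ whenever someone eligible for $v$ prefers $j$ to her assignment.
\end{definition}

\begin{definition}
An assignment satisfies \emph{no justified envy} if, whenever $i'$ is eligible for $v$, prefers $j$ to her assignment, and outranks some $i\in A_j^v$,
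\[ n_j^v\big((A_j^v\setminus\{i\})\cup\{i'\}\big)<n_j^v(A_j^v). \]
\end{definition}

The third axiom is needed only in markets without HR protections, where it reads as follows.

\begin{definition}
An assignment \emph{complies with VR protections} if, whenever $i$ holds a reserved position at $j$, all $r_j^o$ open positions at $j$ are held by individuals who outrank $i$.
\end{definition}

The outcome of 2SMH-DA satisfies these axioms at every preference profile \citep[Theorem 3]{SY24}. We need no other property of the mechanism. Without HR protections, we call an assignment \emph{compliant} if it satisfies all three.

\begin{lemma}\label{lem:sd}
Without HR protections, the compliant assignment is unique. Individuals choose in order of merit. Each takes her best job that has a vacant position for which she is eligible, and takes an open position there if one is vacant.
\end{lemma}

\subsection{Meritorious Reserved Candidates}
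Let $b_c$ be the number of open positions held by members of $c$. This is what $c$ receives over and above its reserved positions. Let $N_c(x)$ be the number of members of $c$ among the first $x$ individuals, and let $O=\sum_j r_j^o$.

Without HR protections, the MRCs of $c$ are its $N_c(O)$ members among the first $O$ individuals. Non-wastefulness and no justified envy ensure that each of them is assigned. If all positions were pooled in one job, Lemma \ref{lem:sd} would give $b_c=N_c(O)$. We call this the \emph{pooled count}. It is the count that results when no MRC is charged to the quota.

\section{What the Axioms Guarantee}\label{sec:guarantee}

Fix $c\in\calr$. Given an enumeration $j_1,\dots,j_k$ of the jobs, write
\[ O_\ell=\sum_{m\le \ell} r_{j_m}^o, \qquad R_\ell=\sum_{m\le \ell} r_{j_m}^c, \qquad R_0=0. \]

\begin{theorem}\label{thm:guarantee}
Suppose there are no HR protections. The minimum of $b_c$ in the compliant assignment, over all preference profiles, is
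\[ \min_{j_1,\dots,j_k}\ \max_{1\le \ell\le k}\ \big[N_c(O_\ell+R_{\ell-1})-R_{\ell-1}\big]. \]
If $c$ is the only protected category, the minimum is attained at a profile where everyone ranks the jobs in the same order.
\end{theorem}

With one job, the formula is the pooled count. In Example \ref{ex:seven}, the $\ell$th term is $27-20\ell$, so the guarantee is seven for every $k$. The enumeration is the order in which jobs run out of open positions. Each time one does, its reserved positions begin to absorb MRCs.

\section{Migration in Large Markets}\label{sec:spread}

\subsection{Large-Market Sequences}
A \emph{large-market sequence} keeps the following fixed.
\begin{enumerate}
\item Shares $\theta_v>0$ that sum to one, and shares $\theta_{v,t}\ge0$. Every job has $r_j^v=\theta_vq_j$ and $r_j^{v,t}=\theta_{v,t}q_j$. We assume $\theta_c^0=\theta_c-\sum_t\theta_{c,t}>0$ for each $c\in\calr$.
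\item A distribution of \emph{labels}, where a label is a category and a set of traits. The categories have positive probabilities $p_g$ and $p_c$.
\end{enumerate}
The jobs, their sizes, the number $|\cali|\ge Q$, and a distribution $\eta$ over rankings of the jobs may vary along the sequence, subject to
\[ \frac{\min_j q_j}{\ln(2k)}\longrightarrow\infty. \]
Each individual draws a label, and draws a ranking from $\eta$. All draws are independent. Without HR protections, the pooled count is thus about $p_c\theta_oQ$.

For $S\subseteq\calt$, let $p_g(S)$ be the probability of being in the general category and having a trait in $S$. Define
\[ \lambda_o=\min\Big\{\frac{p_g}{\theta_o},\ \min_S\frac{p_g(S)}{\sum_{t\in S}\theta_{o,t}}\Big\},
\qquad \lambda_c=\frac{p_c}{\theta_c^0},\qquad \kappa_c=\frac{\lambda_o}{\lambda_c}, \]
where $S$ ranges over the sets for which the denominator is positive.

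\begin{definition}
Category $c$ is \emph{underrepresented} if $\kappa_c>1$.
\end{definition}

Without HR protections, this says that $p_c/\theta_c<p_g/\theta_o$.

\subsection{The Spread of Merit within Jobs}
For $j\in U\subseteq\calj$, let $\pi_j(U)$ be the probability under $\eta$ that $j$ is the best job in $U$. Consider a \emph{benchmark market} with no reservations and a continuum of applicants, who arrive in order of rank $s\ge0$ at unit rate. While the set of unfilled jobs is $U$, each $j\in U$ fills at rate $\pi_j(U)$.

Let $F_j(s)$ be the mass at job $j$ by rank $s$. Let $z_j$ be its \emph{closing rank}, where $F_j$ reaches $q_j$, and put $U(s)=\{j:z_j>s\}$. The process has at most $k$ phases and ends at rank $Q$. It depends only on $\eta$ and the job sizes.

\begin{definition}
The \emph{spread} at $\kappa>1$ is
\[ \psi(\kappa)=\frac1Q\sum_j F_j(z_j/\kappa). \]
\end{definition}

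The spread is small when each job recruits from a narrow band of the merit list. If jobs have equal size and $\eta$ is uniform, then every $z_j=Q$ and $\psi(\kappa)=1/\kappa$.

\subsection{A Characterization}

\begin{theorem}\label{thm:spread}
Consider a large-market sequence and any $\zeta>0$.
\begin{enumerate}
\item[(a)] Let $c$ be underrepresented. With probability tending to one, every assignment that is non-wasteful and satisfies no justified envy has
\[ b_c\le\big(\theta_c\,\psi(\kappa_c)+\zeta\big)\,Q. \]
\item[(b)] Suppose there are no HR protections and every protected category is underrepresented. There is $\gamma>0$, depending only on the shares and the category probabilities, such that with probability tending to one the compliant assignment has
\[ \sum_{c\in\calr}b_c\ge\Big(\gamma\max_{c\in\calr}\psi(\kappa_c)^4-\zeta\Big)\,Q. \]
\end{enumerate}
\end{theorem}

\begin{corollary}
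Under the assumptions of part (b), the share of positions that are open and awarded to protected categories by 2SMH-DA tends to zero in probability if and only if $\psi(\kappa_c)\to0$ for every $c\in\calr$.
\end{corollary}

To see the idea, ignore HR protections. The general category alone would run through the open positions like the benchmark market at speed $\lambda_o$. Category $c$ alone would run through its reserved positions at the lower speed $\lambda_c$. A member of $c$ with rank $i$ would then choose from $U(\lambda_ci)$, while open positions remain only in $U(\kappa_c\lambda_ci)$. She takes an open position only if her favorite job lasts that much longer.

Each member of $c$ who does take an open position makes open positions scarcer and reserved ones more plentiful. This feedback reinforces the upper bound. Part (b) shows that it cannot erase a positive spread.

\section{The Quota as a Ceiling}\label{sec:ceiling}

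\subsection{Markets with Vanishing Spread}

\begin{definition}
A set of jobs is \emph{contested} if each of its members is the best job in the set for some ranking in the support of $\eta$. Let $w$ be the largest share of all positions contained in a contested set.
\end{definition}

\begin{theorem}\label{thm:ceiling}
For every $\kappa>1$,
\[ \psi(\kappa)\le w\big(2+\log_\kappa(1/w)\big). \]
Moreover, $w\to0$ along a large-market sequence in each of the following cases.
\begin{enumerate}
\item[(i)] The number of rankings in the support of $\eta$ is bounded, and $\max_jq_j/Q\to0$.
\item[(ii)] Each job has attributes $x_j\in[0,1]^d$, with $d$ fixed. The distribution that puts weight $q_j/Q$ on $x_j$ converges weakly to an absolutely continuous distribution. There is a fixed nonempty open cone $K\subseteq\mathbb R^d\setminus\{0\}$ such that every ranking in the support of $\eta$ puts $j$ above $j'$ whenever $x_j-x_{j'}\in K$.
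\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:spread}(a), this gives the ceiling.

\begin{corollary}\label{cor:ceiling}
Consider a large-market sequence with $w\to0$, an underrepresented category $c$, and $\zeta>0$. With probability tending to one, every assignment that is non-wasteful and satisfies no justified envy gives $c$ at most $(\theta_c+\zeta)Q$ positions. Without HR protections, all but at most $\zeta Q$ of its MRCs hold reserved positions.
\end{corollary}

The cone condition in case (ii) holds if everyone prefers a job that is better in all $d$ attributes, however they trade one attribute against another. It also holds if applicants maximize quality minus a personal cost per unit of distance from home, with costs bounded by $C$. The attributes are then quality and location, and $K=\{(a,y):a>C\|y\|\}$.

The first part of the theorem also covers idiosyncratic tastes. Suppose utility is a common quality plus a personal term in $[-\delta,\delta]$. A contested set then lies in a quality interval of length $2\delta$, so $w$ is at most the largest share of positions in such an interval.

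\subsection{Implications for the Two Rulings}

\begin{example}
There are no HR protections. Half of each job is open, and categories $c$ and $c'$ have a quarter each. Let $p_g=0.65$, $p_c=0.30$ and $p_{c'}=0.05$, so that $\kappa_c=1.3/1.2>1$. With a long merit list, pooling gives $c$ about 40 percent of all positions. If $w\to0$, then 2SMH-DA gives it at most 25 percent in the limit. This is less than the 30 percent it would receive if there were no reservations for anyone. \qed
\end{example}

Corollary \ref{cor:ceiling} does not use compliance with VR protections. Hence no change in the order of processing positions within a job restores the pooled count. In these markets, a planner who wants that count must violate non-wastefulness or no justified envy.

This does not conflict with the results of \citet{SY24}. It identifies a consequence of applying the over-and-above rule job by job, which should be weighed when deciding whether that is the intended reading of \textit{Indra Sawhney}.

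\subsection{Related Literature in Matching Theory and Market Design}

That a migrating MRC consumes a reserved position is not a new observation. It was the petitioners' complaint in \textit{Ramesh Ram}, as recounted by \citet{SY24}. Our contribution is to determine the size of the effect from the market's primitives. We know of no earlier formula for the guarantee, and no earlier characterization of when the effect is total.

The axioms originate in the single-job analysis of \citet{SY22}, and minimum guarantees in school choice are due to \citet{HYY}. \citet{DKPS}, \citet{DPS} and \citet{PSUY} show how the order of processing reserves changes who is admitted. For markets with many schools, \citet{FGZ} prove that processing open seats first is weakly better for every disadvantaged student under a competitiveness condition. \citet{NY} sign the effect of the processing order at one college in a large market. These last two results give the direction of an effect. Ours show when even the favorable order yields almost nothing beyond the quota.

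The closest work on aggregation is by \citet{AB}. They show that hiring in several rounds with minimum guarantees can differ from hiring at once. Their rounds resemble jobs that everyone ranks alike, whereas our applicants have different preferences.

The benchmark market is the eating process of \citet{BM}, which is the continuum version of serial dictatorship \citep{CK,AL}. Comparing finite and continuum cutoffs is a standard method, and \citet{V} studies their concentration under random serial dictatorship. Case (ii) of Theorem \ref{thm:ceiling} is in the spirit of the pure characteristics model of \citet{BP}. If $N_c$ is replaced by a linear function, the formula in Theorem \ref{thm:guarantee} becomes the two-machine scheduling problem of \citet{J}.

\section{Conclusion}\label{sec:conclusion}

A rule that operates over and above at every job need not do so in the total. In the large markets studied here, an underrepresented category keeps a positive share of the open positions only if many jobs recruit from wide bands of the merit list. When jobs are finely differentiated by a few attributes, they do not, and the quota becomes a ceiling.

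The results have limits. The large-market analysis needs jobs that are large relative to $\ln k$, and preferences that are independent of merit and category. The guarantee and the converse in Theorem \ref{thm:spread} are proved only without HR protections, and we do not claim that the fourth power in the converse is sharp. Categories that are not underrepresented are covered only by Theorem \ref{thm:guarantee}.

\appendix

\section{Auxiliary Results}

\subsection{The Compliant Assignment}

\begin{proof}[Proof of Lemma \ref{lem:sd}]
A compliant assignment exists, because 2SMH-DA produces one. Fix the positions of the individuals who outrank $i$. By non-wastefulness and no justified envy, $i$ cannot prefer to her assignment a job with an eligible position that they do not hold. She therefore receives the best such job, if there is one. If they do not hold all of its open positions, compliance with VR protections gives her an open one. The result follows by induction on $i$.
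\end{proof}

\subsection{Properties of the Benchmark Market}

For $s\le Q$ we have $\sum_jF_j(s)=s$. In particular, the jobs with $z_j\le s$ have at most $s$ positions in total.

\begin{lemma}\label{lem:convex}
Let $1<\kappa'\le\kappa$. Then
\begin{align}
F_j(s)&\le q_js/z_j &&\text{for } 0\le s\le z_j,\label{eq:chord}\\
F_j(z_j/\kappa)-F_j(s/\kappa)&\le\frac{q_j(1-s/z_j)}{\kappa-1} &&\text{for } 0\le s\le z_j,\label{eq:slope}\\
\psi(\kappa')&\le\psi(\kappa)+\frac{1-\kappa'/\kappa}{\kappa'-1}.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
As $U(s)$ shrinks, $\pi_j(U(s))$ rises until $j$ closes. So $F_j$ is convex on $[0,z_j]$, which gives \eqref{eq:chord}. Its slope on $[0,z_j/\kappa]$ is at most its average slope on $[z_j/\kappa,z_j]$, and hence at most $q_j/(z_j-z_j/\kappa)$. This gives \eqref{eq:slope}. For \eqref{eq:lip}, apply \eqref{eq:slope} with $\kappa'$ in place of $\kappa$ and $s=z_j\kappa'/\kappa$, and sum over $j$.
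\end{proof}

\subsection{Comparing a Large Market with the Benchmark}

Extend the draws to an infinite sequence of individuals, of whom the first $|\cali|$ take part. For $\lambda>0$ and $\lambda i<Q$, let $\phi_\lambda(i)$ be the best job of $i$ in $U(\lambda i)$. For a set $H$ of labels with probability $p_H$, let $X_j(H,\lambda,s)$ count the individuals $i$ with a label in $H$, $\lambda i\le s$, and $\phi_\lambda(i)=j$. We identify a category with the set of its labels.

We write $o(q_j)$ for an error whose ratio to $q_j$ tends to zero in probability, uniformly in $j$. A sum of such errors over jobs is $o(Q)$.

\begin{lemma}\label{lem:count}
For fixed $H$ and $\lambda$, and any nonrandom numbers $s_j\ge0$,
\[ X_j(H,\lambda,s_j)=\frac{p_H}{\lambda}F_j(s_j)+o(q_j). \]
\end{lemma}

\begin{proof}
Let $f(u)=\pi_j(U(u))$ if $u<z_j$ and $u\le s_j$, and let $f(u)=0$ otherwise. The count is a sum of independent indicators with mean $p_H\sum_{i\ge1}f(\lambda i)$. The function $f$ has integral $F_j(s_j)$ and total variation at most two. So the mean is within two of $p_HF_j(s_j)/\lambda$, and the variance is at most $q_j/\lambda+2$.

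By Bernstein's inequality, for each $\xi>0$ a deviation from the mean by more than $\xi q_j$ has probability at most $2e^{-aq_j}$, where $a>0$ depends only on $\xi$ and $\lambda$. Finally, $2k\,e^{-a\min_jq_j}\to0$.
\end{proof}

For the next two lemmas, fix an underrepresented category $c$ and a number $\varepsilon\in(0,1/2)$. Put
\[ \lambda^-=(1-\varepsilon)\lambda_o,\qquad \lambda^+=(1+\varepsilon)\lambda_c,\qquad \kappa'=\lambda^-/\lambda^+, \]
with $\varepsilon$ small enough that $\kappa'>1$. The conclusions hold with probability tending to one, simultaneously for all assignments that are non-wasteful and satisfy no justified envy.

\begin{lemma}\label{lem:open}
If $i$ holds an open position at $j$, then $j\in U(\lambda^-i)$.
\end{lemma}

\begin{proof}
Let $G_j$ be the set of general-category individuals $i'$ with $\phi_{\lambda^-}(i')=j$. By Lemma \ref{lem:count} and the definition of $\lambda_o$, the following hold for all $j$ with probability tending to one. First, $|G_j|>r_j^o$. Second, for each $S\subseteq\calt$, at least $\sum_{t\in S}r_j^{o,t}$ members of $G_j$ have a trait in $S$. By Hall's theorem, $n_j^o(G_j)=\sum_tr_j^{o,t}$, which is the largest value of $n_j^o$.

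Suppose the conclusion fails. Let $i$ be the highest-merit individual for whom it does, let $j$ be her job, and put $A=A_j^o$. Each $i'\in G_j$ has $\lambda^-i'<z_j\le\lambda^-i$, so she takes part and outranks $i$. By the choice of $i$, she is unassigned or holds a job in $U(\lambda^-i')$. Hence every member of $G_j\setminus A$ prefers $j$ to her assignment. This set is nonempty because $|G_j|>r_j^o$.

For each $i'\in G_j\setminus A$, no justified envy gives
\[ n_j^o(A\setminus\{i\})\le n_j^o\big((A\setminus\{i\})\cup\{i'\}\big)\le n_j^o(A)-1\le n_j^o(A\setminus\{i\}). \]
All of these are equalities. So $G_j$ lies in the matroid span of $A\setminus\{i\}$, and $n_j^o(G_j)\le n_j^o(A)-1$. This contradicts the maximality of $n_j^o(G_j)$.
\end{proof}

\begin{lemma}\label{lem:reserved}
No member $i$ of $c$ prefers a job in $U(\lambda^+i)$ to her assignment. In particular, if she holds a job $j\in U(\lambda^+i)$, then $\phi_{\lambda^+}(i)=j$.
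\end{lemma}

\begin{proof}
By Lemma \ref{lem:count}, with probability tending to one, every job $j$ has fewer than $\theta_c^0q_j$ members $i'$ of $c$ with $\phi_{\lambda^+}(i')=j$.

Suppose the conclusion fails. Let $i$ be the highest-merit member of $c$ for whom it does, and let $j\in U(\lambda^+i)$ be a job that she prefers to her assignment. By non-wastefulness, $|A_j^c|=r_j^c$. A maximum matching of $A_j^c$ to the HR-protected positions leaves at least $\theta_c^0q_j$ members unmatched. Replacing one of them by $i$ does not lower $n_j^c$, so each of them outranks $i$ by no justified envy.

Each such $i'$ holds $j\in U(\lambda^+i')$. By the choice of $i$, she has $\phi_{\lambda^+}(i')=j$. This contradicts the count above.
\end{proof}

\section{Proofs of Theorems \ref{thm:guarantee}--\ref{thm:ceiling}}

\subsection{Proof of Theorem \ref{thm:guarantee}}

\emph{Lower bound.} Fix a profile and its compliant assignment. All open positions are filled, since otherwise everyone would be assigned and $|\cali|<Q$. Let $T_j$ be the largest rank holding an open position at $j$, with $T_j=0$ if $r_j^o=0$. Enumerate the jobs so that $T_{j_1}\le\dots\le T_{j_k}$. Fix $\ell$ and put $x=O_\ell+R_{\ell-1}$.

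If $T_{j_\ell}\le x$, the $O_\ell$ open positions of the first $\ell$ jobs are held by individuals among the first $x$. At most $x-N_c(x)$ of these are outside $c$. Hence
\[ b_c\ge O_\ell-x+N_c(x)=N_c(x)-R_{\ell-1}. \]

If $T_{j_\ell}>x$, each of the first $x$ individuals is assigned, by no justified envy. None of them holds a reserved position at $j_\ell,\dots,j_k$, by compliance with VR protections. Again $b_c\ge N_c(x)-R_{\ell-1}$. So $b_c$ is at least the maximum over $\ell$ for this enumeration.

\emph{Attainment.} Fix any enumeration. We construct preferences down the merit list, applying Lemma \ref{lem:sd} as we go. While open positions remain, call the first job with a vacant open position \emph{current}. Each individual ranks the current job first, and so takes an open position there. The one exception is a member of $c$ who finds a vacant category-$c$ position at a job before the current one. She ranks the earliest such job first and takes that position. Complete the profile arbitrarily.

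If $b_c=0$, it is at most the term for $\ell=1$. Otherwise, let $u$ be the last member of $c$ to take an open position, and let $j_\ell$ be her job. Just after her choice, the first $u$ individuals are all assigned. They occupy at most $O_\ell$ open positions. The reserved positions they occupy are exactly the $R_{\ell-1}$ category-$c$ positions of the first $\ell-1$ jobs. Therefore $u\le O_\ell+R_{\ell-1}$, and
\[ b_c=N_c(u)-R_{\ell-1}\le N_c(O_\ell+R_{\ell-1})-R_{\ell-1}. \]
If $c$ is the only protected category, the open positions are allocated in the same way when everyone ranks the jobs in the order of the enumeration. \qed

\subsection{Proof of Theorem \ref{thm:spread}}

\emph{Part (a).} Suppose a member $i$ of $c$ holds an open position at $j$. Lemma \ref{lem:open} gives $\lambda^+i<z_j/\kappa'<z_j$. Lemma \ref{lem:reserved} then gives $\phi_{\lambda^+}(i)=j$. Since $p_c/\lambda^+\le\theta_c$, Lemma \ref{lem:count} yields
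\[ b_c\le\sum_jX_j(c,\lambda^+,z_j/\kappa')\le\theta_c\psi(\kappa')Q+o(Q). \]
As $\varepsilon\to0$, we have $\kappa'\to\kappa_c$. By \eqref{eq:lip}, we can choose $\varepsilon$ so that $\psi(\kappa')\le\psi(\kappa_c)+\zeta/2$ in every market of the sequence.

\medskip
\emph{Part (b).} Fix $c$, and write $\kappa=\kappa_c$ and $B=\sum_{c'\in\calr}b_{c'}$. Every protected category is underrepresented, so
\[ 1=\lambda_o\theta_o+\sum_{c'\in\calr}\lambda_{c'}\theta_{c'}<\lambda_o. \]
Take $\varepsilon$ small enough that $\lambda^-\ge1$, and fix $\delta\in(0,1)$. Put
\[ L=\Big\lceil\frac{\ln(1/\delta)}{\ln(1+\delta)}\Big\rceil\le\frac2{\delta^2},\qquad
\calj_\ell=\big\{j:\ Q(1+\delta)^{-\ell}<z_j\le Q(1+\delta)^{1-\ell}\big\} \]
for $\ell=1,\dots,L$. Jobs outside these groups have $z_j\le\delta Q$, so they have at most $\delta Q$ positions in total.

Fix $\ell$ and let $s=Q(1+\delta)^{-\ell-1}$. For $j\in\calj_\ell$,
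\begin{equation}\label{eq:band}
\delta/2\le1-s/z_j\le2\delta.
\end{equation}
Call $i$ a \emph{leader} if $\lambda^-i\le s$. All leaders take part, because $s/\lambda^-\le Q\le|\cali|$. Call a job \emph{early} if all its open positions are held by leaders. Split $\calj_\ell$ into the set $E$ of early jobs and the set $D$ of other jobs. We bound the contribution of each set to the spread.

\smallskip
\emph{Step 1: early jobs.} Let $g_j$ be the number of open positions at $j$ held by leaders. We claim that, for every job,
\begin{equation}\label{eq:g}
g_j\ge\theta_oF_j(s)-o(q_j).
\end{equation}
If $j$ is early, this holds because $g_j=\theta_oq_j$. Otherwise, consider a general-category leader $i$ with $\phi_{\lambda^-}(i)=j$. By Lemma \ref{lem:open}, she weakly prefers $j$ to her assignment. A strict preference would make $j$ early, by non-wastefulness and no justified envy. So she holds $j$. Thus $g_j\ge X_j(g,\lambda^-,s)$, and Lemma \ref{lem:count} gives \eqref{eq:g}.

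Summing Lemma \ref{lem:count} over jobs shows that there are $\theta_os/(1-\varepsilon)+o(Q)$ general-category leaders. Other leaders hold at most $B$ open positions. Since $\sum_jF_j(s)=s$,
\[ \sum_j\big(g_j-\theta_oF_j(s)\big)\le B+2\varepsilon Q+o(Q). \]
For $j\in E$, the summand is at least $\theta_oq_j\delta/2$, by \eqref{eq:chord} and \eqref{eq:band}. Using \eqref{eq:g} for the other jobs, we obtain
\begin{equation}\label{eq:early}
\sum_{j\in E}q_j\le\frac{2}{\theta_o\delta}\big(B+2\varepsilon Q+o(Q)\big).
\end{equation}

\smallskip
\emph{Step 2: the other jobs.} Put $s'=s/\kappa'$, so that $i$ is a leader exactly when $\lambda^+i\le s'$. Let $h_j$ be the number of leaders from $c$ at job $j$. Let $b_{cj}$ be the number of open positions at $j$ held by members of $c$. By Lemma \ref{lem:reserved}, all leaders from $c$ are assigned. Hence Lemma \ref{lem:count} gives
\[ \sum_jh_j=\frac{\theta_cs'}{1+\varepsilon}+o(Q)\ge\theta_c\sum_jF_j(s')-\varepsilon Q-o(Q). \]

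If $z_j>s'$, Lemma \ref{lem:reserved} gives $h_j\le X_j(c,\lambda^+,s')\le\theta_cF_j(s')+o(q_j)$. If $z_j\le s'$, then $h_j\le\theta_cq_j+b_{cj}=\theta_cF_j(s')+b_{cj}$. So every job satisfies
\[ h_j\le\theta_cF_j(s')+b_{cj}+o(q_j). \]
For $j\in D$ we have the better bound $h_j\le b_{cj}$. Indeed, if a leader held a reserved position at $j$, compliance with VR protections would make $j$ early. Summing these upper bounds and comparing with the lower bound on $\sum_jh_j$ gives
\begin{equation}\label{eq:late}
\theta_c\sum_{j\in D}F_j(s')\le B+\varepsilon Q+o(Q).
\end{equation}

\smallskip
\emph{Step 3: summing over groups.} For $j\in E$, use $F_j(z_j/\kappa)\le q_j$. For $j\in D$, use \eqref{eq:slope}, \eqref{eq:band} and $s/\kappa\le s'$ to get
\[ F_j(z_j/\kappa)\le F_j(s')+\frac{2\delta q_j}{\kappa-1}. \]
Now apply \eqref{eq:early} and \eqref{eq:late} to each of the $L\le2/\delta^2$ groups, and add the jobs outside the groups. With $C=4/\theta_o+2/\theta_c$,
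\begin{equation}\label{eq:final}
\psi(\kappa)\le\delta\,\frac{\kappa+1}{\kappa-1}+\frac{C}{\delta^3}\Big(\frac BQ+2\varepsilon+o(1)\Big).
\end{equation}

Every subsequence has a further subsequence along which $\psi(\kappa)$ converges, so we may assume that $\psi(\kappa)\to\psi^*\in[0,1]$. If $\psi^*=0$, the bound for $c$ is trivial. Otherwise, take $\delta=\psi^*(\kappa-1)/(2(\kappa+1))$ in \eqref{eq:final}. This gives
\[ \frac BQ\ge\gamma_c(\psi^*)^4-2\varepsilon-o(1),\qquad \gamma_c=\frac{(\kappa-1)^3}{16\,C(\kappa+1)^3}. \]
Choose $\varepsilon<\zeta/4$, and let $\gamma=\min_c\gamma_c$. \qed

\subsection{Proof of Theorem \ref{thm:ceiling}}

\emph{The bound on the spread.} Let $M=\lceil\log_\kappa(1/w)\rceil$. The jobs with $z_j\le Q\kappa^{-M}$ have at most $wQ$ positions in total. For $m=1,\dots,M$, put $s=Q\kappa^{-m}$ and
\[ Y_m=\{j:\ s<z_j\le\kappa s\ \text{ and }\ F_j(z_j/\kappa)>0\}. \]
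If $j\in Y_m$, then $\pi_j(U(u))>0$ for some $u\le z_j/\kappa\le s$. Since $Y_m\subseteq U(s)\subseteq U(u)$, job $j$ is the best job in $Y_m$ for some ranking in the support of $\eta$. So $Y_m$ is contested and has at most $wQ$ positions. All remaining jobs contribute zero to the spread. Therefore
\[ \psi(\kappa)\le(M+1)w\le w\big(2+\log_\kappa(1/w)\big). \]

\emph{Case (i).} A contested set has no more jobs than there are rankings in the support. Hence $w\to0$.

\emph{Case (ii).} Since $K$ is a nonempty open cone, it contains a closed ball of radius $2\sqrt d$, with some center $e$. Divide $[0,1]^d$ into $L^d$ cubic cells of side $1/L$. Given a contested set, let $Z$ be the union of the cells that contain one of its jobs.

We claim that the translates $Z+me/L$, for $m=0,\dots,L-1$, are disjoint. If not, there are jobs $j,j'$ in the set and an integer $m\ge1$ such that
\[ x_j-x_{j'}=\frac mL\,e+y,\qquad\|y\|\le\frac{2\sqrt d}{L}. \]
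This vector equals $(m/L)(e+Ly/m)$, which lies in $K$. Thus $j\ne j'$ and every ranking in the support puts $j$ above $j'$. This is impossible in a contested set.

The $L$ translates lie in a fixed bounded set. So $Z$ has volume at most $C'/L$, where $C'$ depends only on $d$ and $e$.

Let $\mu$ be the limiting distribution of attributes. For fixed $L$ there are finitely many unions of cells, and the boundary of each is $\mu$-null. Weak convergence therefore gives
\[ \limsup w\le\sup\{\mu(Z):\ Z\text{ is a Borel set of volume at most }C'/L\}. \]
By absolute continuity, the right side tends to zero as $L\to\infty$. \qed

\end{document}
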